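\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\cD}{\mathcal D}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\Xh}{\hat X}
\newcommand{\Yh}{\hat Y}
\newcommand{\Zh}{\hat Z}
\newcommand{\zh}{\hat z}
\newcommand{\Kb}{\bar K}
\newcommand{\Kh}{\hat K}
\newcommand{\qb}{\bar q}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\DKL}{D_{\mathsf{KL}}}
\allowdisplaybreaks

\title{Alphabet-Free Robustness of Data Pre-Processing\\ for Discrimination Prevention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

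\begin{abstract}
A transformation that removes discrimination from data is designed on a sample and then used on a population. Calmon, Wei, Ramamurthy and Varshney (2017) bounded the resulting degradation in discrimination control and utility by terms that grow with the joint alphabet of groups, features and outcomes. We obtain guarantees in which the size of the feature alphabet does not appear. To transform a record, we insert it into a random prefix of the sample and solve a slightly relaxed version of their optimization. Individual distortion constraints then hold exactly. The excess discrimination in a group depends only on its mass, the target rate and the logarithm of the number of constraints, even for infinitely many feature values. The excess utility loss is of the order of the error in estimating the feature--outcome marginal alone, whatever the number of groups. We prove matching lower bounds for each group distribution and each feature distribution, and show that solving the empirical problem once does not achieve these guarantees.
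\end{abstract}

\section{Introduction}

Disparate impact arises when a decision procedure gives markedly different outcomes to different protected groups. A model fitted to historical records can reproduce such differences, and one remedy is to transform the records before any model is fitted. The transformation is itself learned from a finite sample. It is useful only if its guarantees extend to individuals outside that sample.

\citet{calmon2017a} formulated the choice of a randomized transformation as a convex program. It minimizes the change in the distribution of features $X$ and outcomes $Y$, subject to a bound on discrimination across groups $D$ and a distortion budget for each individual. Their robustness result (Proposition~3 of that paper; see also \citealp{calmon2017b}) concerns a mapping with discrimination at most $\epsilon$ and $\ell_1$ utility loss at most $\mu$ on $n$ samples. Let $m=|\cD||\cX||\cY|\le n$, and let $c_{\min}$ be the smallest probability of a group and a transformed outcome. Their proof shows that, for large $n$ and with probability $1-\beta$, the population values exceed $\epsilon$ and $\mu$ by terms of order at most
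\begin{equation}\label{eq:old}
\sqrt{\frac{m\log(1+n/m)+\log(1/\beta)}{n\,c_{\min}}}
\qquad\text{and}\qquad
\sqrt{\frac{m\log(1+n/m)+\log(1/\beta)}{n}},
\end{equation}
respectively. Since $|\cX|$ is exponential in the number of features, these bounds are informative only for coarse descriptions of individuals.

The same question was subsequently studied for privacy mechanisms \citep{wang2018,diaz2020,grosse2025}. \citet{diaz2020} combine Lipschitz estimates with the $\ell_1$ deviation inequality of \citet{weissman2003}. Applied here, their argument removes the factor $\log(1+n/m)$ from \eqref{eq:old}. The alphabet size remains, because the argument is uniform over all mappings. Other work on pre-processing studies the population trade-off \citep{farokhi2021} or downstream models \citep{sohn2026}. Distribution-free fairness guarantees are known for post-processing a predictor \citep{chzhen2020}, where there is no need to preserve the distribution of $(X,Y)$.

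In this work, we keep the three criteria of \citet{calmon2017a} and change how the mapping is obtained from the sample. Under their hypothesis, and for bounded $\epsilon$, we replace \eqref{eq:old} by leading terms of order
\begin{equation}\label{eq:new}
\sqrt{\frac{\log(|\cD||\cY|/\beta)}{n\,q_D(d)\,\pi(y)}}
\qquad\text{and}\qquad
\sum_{x,y}\min\Big\{q_{X,Y}(x,y),\sqrt{\tfrac{q_{X,Y}(x,y)}{n}}\Big\}+\sqrt{\frac{\log(1/\beta)}{n}}.
\end{equation}
Here $q$ is the true distribution, $\pi$ is the target distribution of outcomes, and the first bound is for group $d$ and outcome $y$. The first bound does not involve the features, and the second does not involve the groups. Both tend to zero for every $q$, even when $\cX$ is countably infinite. The mapping also competes with the best mapping for the \emph{true} distribution, with no assumption of strict feasibility. This is our main result, Proposition~\ref{prop:main}. Section~\ref{sec:instances} shows that each term in \eqref{eq:new} is necessary, and that no sharper analysis of the original procedure could give \eqref{eq:new}.

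The work of \citet{kesselheim2014} and \citet{adenali2023} is closest to ours in technique. The former solve online packing problems by re-solving a linear program that includes the current request and using that request's part of the solution. Including the test point is also the idea behind one-inclusion and conformal prediction \citep{haussler1994,vovk2005}. The latter convert leave-one-out error bounds for realizable learning into high-probability bounds, up to a constant factor, by averaging over prefixes and using a forward and a reverse martingale. We borrow both devices. Also related is the online convex programming of \citet{agrawal2015}, whose bounds on constraint violation already do not depend on the number of request types. Their bound on the objective depends on the ambient dimension and on a parameter measuring the trade-off between objective and constraints. Our analysis compares the whole transformed distribution with its empirical counterpart, which gives both bounds in \eqref{eq:new} at once with neither dependence.

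\section{General Formulation}\label{sec:form}

We observe $n\ge2$ independent records $W_i=(D_i,X_i,Y_i)$ from an unknown distribution $q$. The sets $\cD$ and $\cY$ are finite, and $\cX$ is finite or countably infinite. We write $Z=(X,Y)\in\cZ$ and $w=(d,z)$. The empirical distribution of $W_1,\dots,W_t$ is $p_t$.

A \emph{mapping} $K(\zh|w)$ is a conditional distribution of a transformed pair $\Zh=(\Xh,\Yh)\in\cZ$ given a record. If $W\sim\rho$, then $\rho^K$ denotes the joint distribution of $(W,\Zh)$. Subscripts that name variables indicate marginals and conditionals. We write $\rho[f]$ for the expectation of $f$ under $\rho$, and $a_+=\max\{a,0\}$. Logarithms are natural.

The following three criteria are those of \citet{calmon2017a}. Their parameters are fixed before the sample is drawn.

\subsection{Discrimination Control}
Given a target distribution $\pi$ on $\cY$ with positive entries and a tolerance $\epsilon\ge0$, we require
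\begin{equation}\label{eq:disc}
J_{y,d}(\rho,K)\triangleq\left|\frac{\rho^K_{\Yh|D}(y|d)}{\pi(y)}-1\right|\le\epsilon
\qquad\text{for all $y$ and all $d$ with }\rho_D(d)>0 .
\end{equation}
Put $\pi_y^-=(1-\epsilon)_+\pi(y)$ and $\pi_y^+=\min\{1,(1+\epsilon)\pi(y)\}$. Then \eqref{eq:disc} is equivalent to
$\pi_y^-\rho_D(d)\le\rho^K_{D,\Yh}(d,y)\le\pi_y^+\rho_D(d)$ for all $y$ and $d$.

\subsection{Distortion Control}
Let $\delta:\cZ^2\to[0,\infty]$ satisfy $\delta(z,z)=0$, and let $c_w\ge0$ be budgets. A mapping is \emph{admissible} if
\begin{equation}\label{eq:dist}
\sum_{\zh}K(\zh|w)\,\delta(z,\zh)\le c_w\qquad\text{for every }w=(d,z).
\end{equation}
The identity mapping is admissible.

\subsection{Utility Preservation}
The utility loss is $\Delta(\rho,K)\triangleq\|\rho_Z-\rho^K_{\Zh}\|_1$. A mapping is \emph{feasible for $\rho$} if it satisfies \eqref{eq:disc} and \eqref{eq:dist}. The best achievable loss is
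\begin{equation}\label{eq:opt}
\OPT(\rho)\triangleq\inf\{\Delta(\rho,K):K\text{ is feasible for }\rho\},
\end{equation}
with $\inf\emptyset=\infty$. We call a minimizer for $\rho=p_n$ a \emph{plug-in solution}.

\subsection{Optimization Formulation}
Fix $\beta\in(0,1)$ and set
\[
L=\log\frac{20|\cD||\cY|}{\beta},\qquad \eta=\sqrt{\frac{2L}{n}},\qquad t_0=\lfloor n/2\rfloor+1,\qquad T=n-t_0+1 .
\]
Both $t_0$ and $T$ are at least $n/2$. For an empirical distribution $\rho$, consider the relaxed problem
\begin{equation}\label{eq:relaxed}
\begin{aligned}
\min_{K\text{ admissible}}\quad&\Delta(\rho,K)\\
\text{s.t.}\quad&\sqrt{\pi^-_y\rho_D(d)}-2\eta\ \le\ \sqrt{\rho^K_{D,\Yh}(d,y)}\ \le\ \sqrt{\pi^+_y\rho_D(d)}+2\eta\quad\text{for all }y,d .
\end{aligned}
\end{equation}
Let $A_\rho$ satisfy these constraints with objective value within $1/n$ of the infimum. If the constraints cannot be met, let $A_\rho$ be the identity. Any choice is allowed, provided that it is a function of $\rho$ alone.

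Let $p_{t,w}$ be the empirical distribution of $W_1,\dots,W_{t-1},w$. The proposed mapping is
\begin{equation}\label{eq:Kbar}
\Kb(\cdot|w)\triangleq\frac1T\sum_{t=t_0}^nA_{p_{t,w}}(\cdot|w).
\end{equation}

\section{Theoretical Properties}

\subsection{Convexity}
The construction keeps the structure of the original problem and its guarantee to individuals.

\begin{prop}\label{prop:convex}
Problem \eqref{eq:relaxed} is convex, and is a linear program when $\cX$ is finite. The mapping $\Kb$ is admissible for every sample.
\end{prop}
\begin{proof}
Each constraint confines a linear function of $K$ to an interval, and the objective is the $\ell_1$ norm of an affine function of $K$. The row $\Kb(\cdot|w)$ is an average of rows that satisfy \eqref{eq:dist} for the same $w$.
\end{proof}

\subsection{Training and Application Considerations}
There is no need to tabulate $\Kb$. To transform a record $w$, one draws $t$ uniformly from $\{t_0,\dots,n\}$, solves \eqref{eq:relaxed} on the first $t-1$ training records together with $w$, and samples from the row for $w$. Only the rows of these $t$ records enter the program. The solver must not be told which record was inserted; sorting the records ensures this. The computational price is one program per transformed record, where the plug-in approach solves one in total.

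As in the robustness result of \citet{calmon2017a}, the guarantees below concern the distribution of $(D,\Xh,\Yh)$ when fresh records $(D,X,Y)$ are transformed. The error of a model later fitted to the transformed data is a separate matter.

\subsection{Robustness}
For a distribution $\nu$ on a countable set and $N>0$, define
\[
\Phi_N(\nu)\triangleq\sum_z\min\Big\{\nu(z),\sqrt{\nu(z)/N}\Big\}.
\]
Up to constant factors and an additive $O(n^{-1/2})$, $\Phi_n(\nu)$ is the expected $\ell_1$ error of the empirical distribution of $n$ samples from $\nu$ \citep{berend2013}. We now state the main result, which is proved in Appendix~\ref{app:main}.

\begin{prop}\label{prop:main}
Let $q$ be any distribution and let $\mu=\min\{\OPT(p_n),\OPT(q)\}$. With probability at least $1-\beta$, if $\mu<\infty$ then both of the following hold.
\begin{enumerate}
\item[(i)] For every $y$ and every $d$ with $q_D(d)>0$,
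\begin{equation}\label{eq:mainJ}
J_{y,d}(q,\Kb)\le\epsilon+2\sqrt{1+\epsilon}\;h_{y,d}+h_{y,d}^2,
\qquad h_{y,d}=7\sqrt{\frac{\log(20|\cD||\cY|/\beta)}{n\,q_D(d)\,\pi(y)}} .
\end{equation}
\item[(ii)] The utility loss satisfies
\begin{equation}\label{eq:mainU}
\Delta(q,\Kb)\le\mu+17\,\Phi_n(q_Z)+25\sqrt{\frac{\log(8/\beta)}{n}} .
\end{equation}
\end{enumerate}
\end{prop}

The hypothesis of \citet{calmon2017a} provides a mapping that is feasible for $p_n$, and its empirical loss is an upper bound on our $\mu$. Proposition~\ref{prop:main} therefore applies under their hypothesis. It also applies when only the population problem is feasible. There is no minimum sample size, and a rare or unobserved group affects the bounds for the other groups only through $\log|\cD|$.

By the Cauchy--Schwarz inequality, $\Phi_n(q_Z)\le\sqrt{|\cX||\cY|/n}$. Thus, for $\epsilon\le1$, both excesses are at most $\alpha\le1$ once $n$ is a large enough constant multiple of
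\[
\frac{|\cX||\cY|}{\alpha^2}+\frac{L}{\alpha^2\min_{y,d}q_D(d)\pi(y)} .
\]
The costs of features and groups add, whereas in \eqref{eq:old} they multiply. Discrimination control needs only the second term. The first is a worst case, and $\Kb$ adapts to easier distributions without tuning. For example, if the $i$th largest value of $q_Z$ is $O(i^{-a})$, then $\Phi_n(q_Z)=O(n^{-1/2})$ for $a>2$ and $\Phi_n(q_Z)=O(n^{-1+1/a})$ for $1<a<2$. By dominated convergence, $\Phi_n(q_Z)\to0$ for every $q$.

\subsection{A Note on Other Utility Measures}
The term $\Phi_n(q_Z)$ is due to the strength of the $\ell_1$ distance. It disappears if utility is measured by the maximum mean discrepancy of a bounded kernel. Let $\phi$ map $\cZ$ into the unit ball of a Hilbert space, and put $\Delta_\phi(\rho,K)=\|\rho^K[\phi(Z)-\phi(\Zh)]\|$.

\begin{prop}\label{prop:mmd}
Replace $\Delta$ by $\Delta_\phi$ in \eqref{eq:opt} and \eqref{eq:relaxed}. Then Proposition~\ref{prop:main} holds with \eqref{eq:mainU} replaced by
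$\Delta_\phi(q,\Kb)\le\mu+31\sqrt{\log(20/\beta)/n}$.
\end{prop}

The proof is in Appendix~\ref{app:mmd}.

\section{Applications to Specific Instances}\label{sec:instances}

We now specialize the formulation to instances that show Proposition~\ref{prop:main} to be sharp. Throughout, $\cY=\{0,1\}$. A \emph{procedure} is any rule, possibly randomized, that computes an admissible mapping $\Kh$ from $n$ samples. The \emph{label-flip distortion} equals $\one\{y\ne\hat y\}$ if $\hat x=x$ and $\infty$ otherwise. Under it, a mapping is admissible exactly when it keeps $x$ and flips $y$ with probability at most $c_w$.

The proofs of the first two results follow the standard testing and Assouad methods \citep[Chapter~2]{tsybakov2009}. They use the bound $(a-b)^2/(b(1-b))$ on the KL divergence of $\mathrm{Bernoulli}(a)$ relative to $\mathrm{Bernoulli}(b)$.

\subsection{Arbitrary Group Distributions}

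\textbf{Specific Form of Optimization.} Let $\cX$ be a single point and $\cD=\{1,\dots,k\}$. We use the label-flip distortion with $c_w=1/4$, the tolerance $\epsilon=0$, and any target with $\pi(1)\le1/2$.

\medskip\noindent\textbf{Results.} The discrimination bound \eqref{eq:mainJ} has the right dependence on $n$, $\beta$, the target rate, and the number and masses of the groups.

\begin{prop}\label{prop:lowJ}
Let $\beta\le1/4$, and let $q_D$ satisfy $nq_D(d)\pi(1)\ge\log(k/\beta)$ for all $d$. For every procedure there is a $q$ with this marginal and with $\OPT(q)<\infty$ such that, with probability greater than $\beta$,
\[
J_{1,d}(q,\Kh)\ge\frac1{12}\sqrt{\frac{\log(k/\beta)}{n\,q_D(d)\,\pi(1)}}\qquad\text{for some }d.
\]
\end{prop}
\begin{proof}
Let $s_d\le1/3$ be four times the right-hand side. Under $q^0$, let $Y=1$ with probability $\pi(1)$ in every group. For $1\le j\le k$, obtain $q^j$ by raising this probability to $(1+s_j)\pi(1)$ in group $j$. The identity is feasible for $q^0$. Flipping $1$ to $0$ in group $j$ with probability $s_j/(1+s_j)\le1/4$ is feasible for $q^j$.

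For an admissible $K$, the transformed rate in a group is an affine function of the original rate with slope at least $1/2$. Hence $J_{1,j}(q^j,K)+J_{1,j}(q^i,K)\ge s_j/2$ for $j\ge1$ and $i\ne j$. The events
\[
B_j=\{J_{1,d}(q^j,\Kh)<s_d/4\text{ for all }d\},\qquad 0\le j\le k,
\]
are therefore disjoint. Let $P_j$ be the law of the sample and $\Kh$ under $q^j$, and suppose that $P_j(B_j)\ge1-\beta$ for all $j$. Then $P_0(B_j)\le\beta/k$ for some $j\ge1$. By data processing and $k/\beta\ge4$,
\[
\DKL(P_j\|P_0)\ge(1-\beta)\log(k/\beta)-\log2\ge\tfrac14\log(k/\beta).
\]
This contradicts $\DKL(P_j\|P_0)\le2nq_D(j)\pi(1)s_j^2=\frac29\log(k/\beta)$.
\end{proof}

\subsection{Arbitrary Feature Distributions}

\textbf{Specific Form of Optimization.} Let $\cD=\{0,1\}$, $\pi(1)=3/5$ and $\epsilon=1/2$, with the label-flip distortion and $c_w=1/4$. Fix any distribution $\omega$ with support $\cX$. Let $\cQ(\omega)$ consist of the distributions in which $X\sim\omega$, the group $D$ is uniform and independent of $X$, and
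\[
q_{Y|D,X}(1|0,x)=\tfrac15,\qquad q_{Y|D,X}(1|1,x)=\theta_x\in\big[\tfrac45,\tfrac9{10}\big].
\]

\noindent\textbf{Results.} Both error terms in \eqref{eq:mainU} are needed for each $\omega$, even if $\omega$ is known. A procedure could avoid utility loss by ignoring discrimination, so the bounds include a multiple of the excess $V=J_{0,0}(q,\Kh)-\epsilon$.

\begin{prop}\label{prop:lowU}
Every $q\in\cQ(\omega)$ has $\OPT(q)=0$. For every procedure, the following hold.
\begin{enumerate}
\item[(i)] Let $a_x=\min\{1,(n\omega(x))^{-1/2}\}$ and $a_*=\sup_xa_x\le1$. For some $q\in\cQ(\omega)$, with probability at least $1/4$,
\[
\Delta(q,\Kh)+\frac{a_*V}{50}\ge\frac{\Phi_n(\omega)}{220}\ge\frac{\Phi_n(q_Z)}{312}.
\]
\item[(ii)] Let $e^{-n}\le\beta\le1/8$ and $a=\sqrt{\log(1/\beta)/n}$. For some $q\in\cQ(\omega)$, with probability greater than $\beta$, we have $\Delta(q,\Kh)+aV/50\ge a/110$.
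\end{enumerate}
\end{prop}
\begin{proof}
Flip $0$ to $1$ in group $0$ with probability $1/4$, and flip $1$ to $0$ in group $1$ with probability $1/(5\theta_x)\le1/4$. The two changes cancel at every $x$. The transformed rates are $2/5$ in group $0$ and a number in $[3/5,7/10]$ in group $1$, which satisfy \eqref{eq:disc}. Hence $\OPT(q)=0$.

Now take any admissible mapping. Let $g_x\le1/5$ be the net increase it causes in the rate of outcome $1$ at $(D,X)=(0,x)$. This number does not depend on $\theta$. Let $u_x$ and $v_x$ be the probabilities of flipping $1$ and $0$, respectively, at $(1,x)$. The net decrease there is $\ell_x(\theta_x)$, where $\ell_x(\theta)=\theta u_x-(1-\theta)v_x$. Direct computation gives
\begin{equation}\label{eq:DV}
\Delta=\sum_x\omega(x)\,|g_x-\ell_x(\theta_x)|,\qquad V=\frac52\sum_x\omega(x)\big(\tfrac15-g_x\big).
\end{equation}
For $a\in(0,1]$ and $i\in\{0,1\}$, put $\alpha=a/10$ and
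\[
e_i=|g_x-\ell_x(\tfrac45+i\alpha)|,\qquad \lambda_{x,i}(a)=e_i+\tfrac\alpha2\big(\tfrac15-g_x\big)\ge0 .
\]
We have $e_0+e_1\ge\alpha u_x$ and $e_0\ge g_x-u_x$, so $(1+\alpha)(e_0+e_1)\ge\alpha g_x$. Consequently
\begin{equation}\label{eq:twopoint}
\lambda_{x,0}(a)+\lambda_{x,1}(a)\ge\frac{\alpha}{5(1+\alpha)}\ge\frac a{55}.
\end{equation}

(i) Draw independent fair bits $b_x$ and set $\theta_x=4/5+b_xa_x/10$. Changing one bit changes the law of the sample by at most $n\frac{\omega(x)}2\cdot\frac{a_x^2}{100}\cdot\frac{25}4\le\frac1{32}$ in KL divergence. By Pinsker's inequality, the change in total variation is at most $1/8$. Let
\[
S=\sum_x\omega(x)\min\{\lambda_{x,b_x}(a_x),\,a_x/55\},\qquad B=\Phi_n(\omega)/55 .
\]
By \eqref{eq:twopoint}, the minimum indexed by $x$ has expectation at least $\frac12\cdot\frac78\cdot a_x/55$. Thus $\E S\ge7B/16$. Since $S\le B$, we get $\Pr(S\ge B/4)\ge1/4$, and the same holds for some fixed value of the bits. By \eqref{eq:DV}, $S\le\Delta+a_*V/50$. Finally, $\Phi_n(q_Z)\le\sqrt2\,\Phi_n(\omega)$ because $|\cY|=2$.

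(ii) Let $P_i$ correspond to $\theta_x=4/5+ia/10$ for all $x$, and let $S_i=\sum_x\omega(x)\lambda_{x,i}(a)$. Then $S_0+S_1\ge a/55$ and $\DKL(P_1\|P_0)\le\frac1{32}\log(1/\beta)$. The Bretagnolle--Huber inequality states that $P_0(E)+P_1(E^c)\ge\frac12e^{-\DKL(P_1\|P_0)}$ for every event $E$. It gives $P_i(S_i\ge a/110)\ge\beta^{1/32}/4>\beta$ for some $i$. Under $P_i$ we have $S_i\le\Delta+aV/50$.
\end{proof}

For instance, let $\omega$ be uniform and $|\cX|\le n$. Then $a_*=\Phi_n(\omega)=\sqrt{|\cX|/n}$. With probability at least $1/4$, a procedure either exceeds the tolerance by more than $1/10$ or has utility loss at least $\frac1{400}\sqrt{|\cX|/n}$.

\subsection{The Plug-In Solution}

\textbf{Specific Form of Optimization.} We use two instances, both with uniform $\pi$. In Instance A, $q$ is uniform on $\cD\times\cX\times\cY$, which has $m\le n$ elements, and $\delta\equiv0$ and $\epsilon=0$.

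In Instance B, $D=Y$, and $X$ is independent of $Y$ and uniform on $k=\lfloor n/\log^2n\rfloor$ symbols. The odds $q_Y(0)/q_Y(1)$ equal $\gamma=3(1-\tau)$, where $\tau=k/n$. We take $\epsilon=1/2$ and the label-flip distortion, with budget $1/4$ in group $0$ and budget $1$ in group $1$.

\medskip\noindent\textbf{Results.} Instance A shows that the factor $\sqrt{m/n}$ in \eqref{eq:old} cannot be removed from a statement about all plug-in solutions. Instance B shows that careful tie-breaking does not recover \eqref{eq:mainJ}.

\begin{prop}\label{prop:plugin}
\begin{enumerate}
\item[(i)] In Instance A, $\OPT(q)=0$, but there is a plug-in solution $K$ for which $\E\,\Delta(q,K)$ and every $\E\,J_{1,d}(q,K)$ are at least $\frac1{12}\sqrt{m/n}$.
\item[(ii)] In Instance B with $n$ sufficiently large, $\OPT(q)=0$, but every procedure that returns a plug-in solution whenever one exists has $\E(J_{0,1}(q,\Kh)-\epsilon)_+\ge1/\log^2n$.
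\end{enumerate}
\end{prop}
\begin{proof}
(i) The identity shows that $\OPT(q)=0$. Let $p(\cdot|d)$ be the empirical distribution of $Z$ in group $d$, taken to be a point mass if the group is unobserved. Put
\[
B_d=\{z:p(z|d)<1/|\cZ|\},\qquad s(d,z)=\one\{z\in B_d\}-p(B_d|d).
\]
Let $K$ draw $\Yh\sim\mathrm{Bernoulli}((1+s(w))/2)$ and then $\Xh\sim(p_n)_{X|Y}(\cdot|\Yh)$, arbitrarily if this is undefined. Under $p_n$, the outcome $\Yh$ is uniform in every observed group, and the loss is $\|(p_n)_Y-\pi\|_1$. No feasible mapping has smaller loss, so $K$ is a plug-in solution.

Under $q$, the rate in group $d$ is $(1+\mathrm{TV}_d)/2$, where $\mathrm{TV}_d$ is the total variation distance of $p(\cdot|d)$ from uniform. Hence $J_{1,d}=\mathrm{TV}_d$, and $\Delta$ is at least the average of the $\mathrm{TV}_d$. Given that group $d$ has $j$ records, the expectation of $\mathrm{TV}_d$ is nonincreasing in $j$ by convexity. A $\mathrm{Binomial}(j,u)$ variable with $j\ge2$ and $1/j\le u\le1-1/j$ has mean absolute deviation at least $\sqrt{ju(1-u)/2}$ \citep{berend2013}. So for $j\ge|\cZ|$ this expectation is at least $\frac14\sqrt{|\cZ|/j}$. By Markov's inequality, $j\le2n/|\cD|$ with probability at least $1/2$. Therefore $\E\,\mathrm{TV}_d\ge\frac18\sqrt{m/(2n)}\ge\frac1{12}\sqrt{m/n}$.

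(ii) Flipping with probabilities $1/4$ and $\gamma/4$ in the two groups shows that $\OPT(q)=0$. Let $N_x$ and $M_x$ count the records with $Z=(x,0)$ and $Z=(x,1)$. Their means are $\gamma\lambda$ and $\lambda=1/(\tau(4-3\tau))\ge\frac14\log^2n$. Let $E$ be the event that $1\le N_x\le4M_x$ for all $x$ and $1\le\sum_xN_x/\sum_xM_x\le3$. Chernoff bounds give
\[
\Pr(E^c)\le3ke^{-\Omega(\lambda)}+2e^{-\Omega(n\tau^2)}=e^{-\Omega(\log^2n)}.
\]
On $E$, feasibility for $p_n$ forces the flip probability $1/4$ at every $x$ in group $0$. The probabilities $N_x/(4M_x)$ in group $1$ are then feasible, and they are the only ones with zero loss. So on $E$ every plug-in solution has
\begin{equation}\label{eq:ratio}
J_{0,1}(q,\Kh)-\epsilon\ge\frac1{2k}\sum_x\frac{N_x}{M_x}-\frac32 .
\end{equation}
Fix $x$ and drop the subscript. The multinomial probabilities satisfy $\frac{i}{j+1}\Pr(N=i,M=j)=\gamma\Pr(N=i-1,M=j+1)$. Using $\frac1M\ge\frac1{M+1}(1+\frac1{M+2})$, then this identity, and then Jensen's inequality, we find
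\begin{align*}
\E\Big[\frac NM\one_E\Big]
&\ge\E\Big[\frac N{M+1}\Big(1+\frac1{M+2}\Big)\Big]-2n\Pr(E^c)
=\gamma\,\E\Big[\Big(1+\frac1{M+1}\Big)\one\{M\ge1\}\Big]-o(\tau)\\
&\ge\gamma\Big(1+\frac1{\lambda+1}\Big)-o(\tau)=3+9\tau-o(\tau).
\end{align*}
By \eqref{eq:ratio}, the expected excess is at least $\frac92\tau-o(\tau)$, which exceeds $1/\log^2n$ for large $n$.
\end{proof}

On Instance B, Proposition~\ref{prop:main} with $\beta=1/n$ gives $\Kb$ an expected excess discrimination of $O(\sqrt{\log n/n})$, against at least $1/\log^2n$ for plug-in solutions.

\section{Conclusions}
We showed that optimized pre-processing can control discrimination on the population from a sample much smaller than the feature alphabet, while meeting every individual distortion budget exactly. The statistical cost in utility is that of estimating the distribution of $(X,Y)$, and does not grow with the number of groups. Neither cost can be reduced in general by more than a constant factor. We have not treated KL divergence as the utility measure or pairwise discrimination constraints. It would also be useful to obtain the same guarantees without solving a program for each record.

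\appendix

\section{Proof of Proposition \ref{prop:main}}\label{app:main}

We first prove three lemmas. Unless stated otherwise, $t$ ranges over $\{t_0,\dots,n\}$. Define the following distributions of $(W,\Zh)$:
\[
r_t=p_t^{A_{p_t}},\qquad r=\frac1T\sum_tr_t,\qquad\qb=q^{\Kb}.
\]
Thus $r$ describes the solutions on their own training sets, and $\qb$ describes $\Kb$ on the population. For $1\le t\le n$, let
\[
\cF_t=\sigma(W_1,\dots,W_t),\qquad\cG_t=\sigma(p_t,W_{t+1},\dots,W_n).
\]
The $\cF_t$ increase with $t$ and the $\cG_t$ decrease. Given $\cF_{t-1}$, the record $W_t$ has law $q$. Given $\cG_t$, it has law $p_t$, by exchangeability.

The first lemma compares $r$ with $\qb$. It holds for any rule $\rho\mapsto A_\rho$.

\begin{lem}\label{lem:transfer}
For every fixed bounded function $g(w,\zh)$,
\begin{equation}\label{eq:transfer}
\E\exp\Big\{\frac T2\big(r[1-e^{-g}]-\qb[e^g-1]\big)\Big\}\le1 .
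\end{equation}
Consequently, for a fixed set $E$ of pairs $(w,\zh)$ and fixed $a,b>0$, the quantity $\exp\{-\frac T2(\sqrt a-\sqrt b)^2\}$ bounds $\Pr(r(E)\ge a,\ \qb(E)\le b)$ if $a>b$, and bounds $\Pr(r(E)\le a,\ \qb(E)\ge b)$ if $a<b$.
\end{lem}
\begin{proof}
Let $\xi_t=\sum_{\zh}A_{p_t}(\zh|W_t)\,g(W_t,\zh)$. It is measurable with respect to both $\cF_t$ and $\cG_{t-1}$. Let $K_t(\cdot|w)=A_{p_{t,w}}(\cdot|w)$. This mapping is $\cF_{t-1}$-measurable, and $\qb=\frac1T\sum_tq^{K_t}$. Since $p_t=p_{t,W_t}$, Jensen's inequality and $u\le e^{u-1}$ give
\begin{align*}
\E[e^{\xi_t}\mid\cF_{t-1}]&\le q^{K_t}[e^g]\le\exp\big(q^{K_t}[e^g-1]\big),\\
\E[e^{-\xi_t}\mid\cG_t]&\le r_t[e^{-g}]\le\exp\big(-r_t[1-e^{-g}]\big).
\end{align*}
Put
\[
U_1=\prod_t\exp\big(\xi_t-q^{K_t}[e^g-1]\big),\qquad U_2=\prod_t\exp\big(-\xi_t+r_t[1-e^{-g}]\big).
\]
Conditioning on $\cF_{n-1},\cF_{n-2},\dots$ in turn shows that $\E U_1\le1$. The factors of $U_2$ with index greater than $t$ are $\cG_t$-measurable, and so is $r_t$. Conditioning on $\cG_{t_0},\cG_{t_0+1},\dots$ in turn therefore shows that $\E U_2\le1$. The $\xi_t$ cancel in $U_1U_2$, and the Cauchy--Schwarz inequality gives $\E\sqrt{U_1U_2}\le1$. This is \eqref{eq:transfer}.

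For the last claim, take $g=\frac12\log(a/b)\one_E$. On the event in question,
\[
r(E)\big(1-\sqrt{b/a}\big)-\qb(E)\big(\sqrt{a/b}-1\big)\ge(\sqrt a-\sqrt b)^2,
\]
and Markov's inequality applies.
\end{proof}

The second lemma controls all prefixes at once, which avoids a factor $\log n$ (compare \citealp{gupta2014}). Call $\rho$ a \emph{reference} if $\rho=q$ or $\rho=p_n$. We write $\E_\rho$ and $\Pr_\rho$ for unconditional expectation and probability in the first case, and for those conditional on $p_n$ in the second. The functions and thresholds in the lemma may depend on $\rho$.

\begin{lem}\label{lem:prefix}
Let $\rho$ be a reference.
\begin{enumerate}
\item[(a)] For bounded $f$, $\ \E_\rho\exp(t_0\,p_{t_0}[f])\le\exp(t_0\,\rho[e^f-1])$.
\item[(b)] For bounded convex $\psi\ge0$ and $u>0$, $\ \Pr_\rho(\max_t\psi(p_t)\ge u)\le\E_\rho\psi(p_{t_0})/u$.
\item[(c)] For $f$ with values in $[0,1]$, $\ \Pr_\rho\big(\max_t\big|\sqrt{p_t[f]}-\sqrt{\rho[f]}\big|>\eta\big)\le2e^{-L}$.
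\end{enumerate}
\end{lem}
\begin{proof}
(a) For independent draws from $\rho$, the left side is $\rho[e^f]^{t_0}\le\exp(t_0\rho[e^f-1])$. Given $p_n$, the first $t_0$ records are drawn without replacement from the sample. The expectation of a continuous convex function of a sum is no larger without replacement than with replacement \citep[Theorem~4]{hoeffding1963}.

(b) We have $\E[p_{t-1}\mid\cG_t]=p_t$ and $\cG_n=\sigma(p_n)$. So $\psi(p_n),\psi(p_{n-1}),\dots,\psi(p_{t_0})$ is a nonnegative submartingale under $\Pr_\rho$, and Doob's inequality applies.

(c) Let $b=\rho[f]$. If $b=0$, then all $p_t[f]$ vanish almost surely. Otherwise take $a>0$ and $\theta=\frac12\log(a/b)$. Apply (b) to $\psi(p)=\exp(t_0\theta p[f])$ and (a) to $\theta f$. Since $e^{\theta f}-1\le(e^\theta-1)f$ and $\theta\ge1-e^{-\theta}$,
\[
\Pr\nolimits_\rho\big(\max_t\theta p_t[f]\ge\theta a\big)\le e^{-t_0(\theta a-b(e^\theta-1))}\le e^{-t_0(\sqrt a-\sqrt b)^2}.
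\]
Choose $\sqrt a=\sqrt b\pm\eta$ and use $t_0\eta^2\ge L$. If $\sqrt b\le\eta$, a downward deviation greater than $\eta$ is impossible.
\end{proof}

The third lemma turns a one-sided exponential bound into a bound on a sum of positive parts. It requires no independence between coordinates. The proof uses the method of mixtures \citep{robbins1970} with a two-point mixing distribution.

\begin{lem}\label{lem:mix}
Let $\nu$ be a distribution on $\cZ$ and $N>0$. Suppose that random variables $v_z\le\nu(z)$ satisfy
\begin{equation}\label{eq:subg}
\E\exp\Big(\sum_z\theta_zv_z\Big)\le\exp\Big(\sum_z\frac{\theta_z^2\,\nu(z)}{2N}\Big)
\end{equation}
for all finitely supported $\theta\ge0$. Then, for all $\lambda>0$,
\[
\E\exp\Big(\lambda\sum_z(v_z)_+\Big)\le\exp\Big(\lambda\Phi_N(\nu)+\frac{\lambda^2}{2N}\Big).
\]
\end{lem}
\begin{proof}
The set $H=\{z:\nu(z)>1/N\}$ is finite. For $z\in H$, let $\sigma_z=\sqrt{\nu(z)/N}$. Let $\Theta_z$ equal $0$ with probability $1/(1+\lambda\sigma_z)$ and $\lambda+1/\sigma_z$ otherwise, independently of each other and of $v$. Then $\E\Theta_z=\lambda$ and $\E\Theta_z^2=\lambda^2+\lambda/\sigma_z$. For real $u$, define
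\[
M_z(u)=\E\exp(\Theta_zu-\Theta_z^2\sigma_z^2/2).
\]
Jensen's inequality gives $M_z(u)\ge\exp(\lambda u-\lambda\sigma_z/2-\lambda^2\sigma_z^2/2)$. The atom at zero gives $M_z(u)\ge e^{-\lambda\sigma_z}$. Together,
\[
M_z(u)\ge\exp(\lambda u_+-\lambda\sigma_z-\lambda^2\sigma_z^2/2).
\]
Averaging \eqref{eq:subg} over $\theta=\Theta$, after dividing by its right side, gives $\E\prod_{z\in H}M_z(v_z)\le1$. Since $\sum_{z\in H}\sigma_z^2\le1/N$,
\[
\E\exp\Big(\lambda\sum_{z\in H}(v_z)_+\Big)\le\exp\Big(\lambda\sum_{z\in H}\sigma_z+\frac{\lambda^2}{2N}\Big).
\]
For $z\notin H$, use $(v_z)_+\le\nu(z)$. The claim follows because $\Phi_N(\nu)=\sum_{z\in H}\sigma_z+\sum_{z\notin H}\nu(z)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
For each reference $\rho$ with $\OPT(\rho)<\infty$, choose as a function of $\rho$ a mapping $K_\rho$ that is feasible for $\rho$ and has $\Delta(\rho,K_\rho)\le\OPT(\rho)+1/n$. If $\OPT(\rho)=\infty$, let $K_\rho$ be the identity. When $\mu<\infty$, let $\rho_*$ be a reference with $\OPT(\rho_*)=\mu$, and put $K_*=K_{\rho_*}$. The events below are defined for both references, so it does not matter that the choice of $\rho_*$ is random.

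\emph{Step 1: the relaxed problems are feasible.} For both references and all $y,d$, apply Lemma~\ref{lem:prefix}(c) to the functions $\one\{D=d\}$ and $\one\{D=d\}K_\rho(\Yh=y|W)$. Except with probability at most $8|\cD||\cY|e^{-L}$, we have for all $t,y,d$ and both $\rho$
\begin{equation}\label{eq:close}
\Big|\sqrt{(p_t)_D(d)}-\sqrt{\rho_D(d)}\Big|\le\eta,\qquad
\Big|\sqrt{(p_t^{K_\rho})_{D,\Yh}(d,y)}-\sqrt{\rho^{K_\rho}_{D,\Yh}(d,y)}\Big|\le\eta .
\end{equation}
Suppose that \eqref{eq:close} holds and $\mu<\infty$. Since $K_*$ is feasible for $\rho_*$ and $\pi_y^\pm\le1$, it satisfies the constraints of \eqref{eq:relaxed} for every $p_t$. Hence $A_{p_t}$ satisfies them as well, and
\begin{equation}\label{eq:compare}
\Delta(p_t,A_{p_t})\le\Delta(p_t,K_*)+1/n .
\end{equation}

\emph{Step 2: discrimination.} Fix $y,d$, and let $E=\{D=d,\Yh=y\}$ and $s_\pm=\sqrt{\pi_y^\pm q_D(d)}$. In the situation of Step~1, the constraints on $A_{p_t}$ and the first part of \eqref{eq:close} with $\rho=q$ give $\sqrt{r_t(E)}\in[s_--3\eta,\ s_++3\eta]$ for every $t$. The same then holds for $\sqrt{r(E)}$.

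The endpoints of this interval are deterministic. Apply Lemma~\ref{lem:transfer} with $\sqrt a=s_++3\eta$ and $\sqrt b=\sqrt a+\sqrt2\eta$. If $s_->(3+\sqrt2)\eta$, apply it also with $\sqrt a=s_--3\eta$ and $\sqrt b=\sqrt a-\sqrt2\eta$. Each application excludes an event of probability at most $e^{-T\eta^2}\le e^{-L}$. Outside these events,
\[
s_--(3+\sqrt2)\eta\le\sqrt{\qb(E)}\le s_++(3+\sqrt2)\eta .
\]
Divide by $\sqrt{q_D(d)\pi(y)}$ and use $(3+\sqrt2)\sqrt2\le7$ to obtain
\[
\sqrt{(1-\epsilon)_+}-h_{y,d}\le\sqrt{\qb_{\Yh|D}(y|d)/\pi(y)}\le\sqrt{1+\epsilon}+h_{y,d}.
\]
Squaring, with $(u-h)_+^2\ge u^2-2uh$ for $u,h\ge0$ on the left, gives \eqref{eq:mainJ}. Steps~1 and~2 together exclude probability at most $10|\cD||\cY|e^{-L}=\beta/2$.

\emph{Step 3: deviation bounds for utility.} Let $\nu=q_Z$, $\Lambda=\log(8/\beta)$ and $G=\sqrt2\,\Phi_n(\nu)+2\sqrt{\Lambda/n}$. For distributions $a,b$ on $\cZ$, put
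\[
a'(z)=\min\{a(z),\nu(z)\},\qquad\Gamma(a,b)=\sum_z\big(a'(z)-b(z)\big)_+ .
\]
The function $\Gamma$ is convex in $b$. Since $\|\nu-b\|_1=2\sum_z(\nu(z)-b(z))_+$ and $\|\nu-a\|_1=2\sum_z(\nu(z)-a'(z))$,
\begin{equation}\label{eq:tri}
\|\nu-b\|_1\le\|\nu-a\|_1+2\Gamma(a,b).
\end{equation}
The truncation at $\nu$ is what makes the bounds depend on $q_Z$ only, however a mapping spreads its output.

First let $\rho$ be a reference, $K$ a mapping determined by $\rho$, and $a=\rho^K_{\Zh}$. Given a finitely supported $\theta\ge0$, put $s=\theta/t_0$ and $f(w)=-\sum_zK(z|w)s_z$. By Jensen's inequality, and since $a'\le a$ and $a'\le\nu$,
\[
\rho[e^f-1]\le\sum_za(z)(e^{-s_z}-1)\le\sum_za'(z)(e^{-s_z}-1)\le\sum_z\big(-a'(z)s_z+\nu(z)s_z^2/2\big).
\]
By Lemma~\ref{lem:prefix}(a), the variables $v_z=a'(z)-(p_{t_0}^K)_{\Zh}(z)$ satisfy \eqref{eq:subg} under $\E_\rho$ with $N=t_0$, and hence with $N=n/2$. Combine Lemma~\ref{lem:mix} with Lemma~\ref{lem:prefix}(b) for $\psi(p)=\exp(\lambda\Gamma(a,p^K_{\Zh}))$ and $\lambda=\sqrt{2N\Lambda}$. With probability at least $1-e^{-\Lambda}$,
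\begin{equation}\label{eq:G1}
\max_t\Gamma\big(\rho^K_{\Zh},(p_t^K)_{\Zh}\big)\le\Phi_{n/2}(\nu)+\sqrt{4\Lambda/n}\le G .
\end{equation}
We use this for three pairs $(\rho,K)$, namely $(q,\text{identity})$, $(q,K_q)$ and $(p_n,K_{p_n})$.

Next let $a=r_{\Zh}$ and $v_z=a'(z)-\qb_{\Zh}(z)$. Given a finitely supported $\theta\ge0$, put $s=2\theta/T$ and $g(w,\zh)=\log(1+s_{\zh})$. Then
\[
r[1-e^{-g}]-\qb[e^g-1]=\sum_z\Big(\frac{a(z)s_z}{1+s_z}-\qb_{\Zh}(z)s_z\Big)\ge\sum_z\big(s_zv_z-\nu(z)s_z^2\big).
\]
So \eqref{eq:transfer} implies \eqref{eq:subg} with $N=T/4$, and hence with $N=n/8$. By Lemma~\ref{lem:mix} with $\lambda=\sqrt{2N\Lambda}$ and Markov's inequality, with probability at least $1-e^{-\Lambda}$,
\begin{equation}\label{eq:G2}
\Gamma(r_{\Zh},\qb_{\Zh})\le\Phi_{n/8}(\nu)+\sqrt{16\Lambda/n}\le2G .
\end{equation}
This step excludes probability at most $4e^{-\Lambda}=\beta/2$.

\emph{Step 4: utility.} Suppose that $\mu<\infty$ and that no excluded event occurs. By \eqref{eq:tri} and \eqref{eq:G1} for the identity, $\|\nu-(p_t)_Z\|_1\le2G$ for all $t$. In particular $\|\nu-(\rho_*)_Z\|_1\le2G$. For every $t$ we then obtain, in order,
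\begin{align*}
\|\nu-(\rho_*^{K_*})_{\Zh}\|_1&\le\mu+1/n+2G&&\text{by the choice of }K_*,\\
\|\nu-(p_t^{K_*})_{\Zh}\|_1&\le\mu+1/n+4G&&\text{by \eqref{eq:tri} and \eqref{eq:G1}},\\
\Delta(p_t,A_{p_t})&\le\mu+2/n+6G&&\text{by \eqref{eq:compare} and the triangle inequality},\\
\|\nu-(r_t)_{\Zh}\|_1&\le\mu+2/n+8G&&\text{by the triangle inequality}.
\end{align*}
By convexity, the last bound also holds for $r$. Then \eqref{eq:tri} and \eqref{eq:G2} give
\[
\Delta(q,\Kb)=\|\nu-\qb_{\Zh}\|_1\le\mu+2/n+12G.
\]
Since $12\sqrt2\le17$ and $2/n\le\sqrt{\Lambda/n}$ for $n\ge2$, this proves \eqref{eq:mainU}.
\end{proof}

\section{Proof of Proposition \ref{prop:mmd}}\label{app:mmd}

\begin{proof}
Steps~1 and~2 above do not use the form of the objective. They give \eqref{eq:mainJ}, and \eqref{eq:compare} for $\Delta_\phi$, outside an event of probability at most $\beta/2$.

Let $\Lambda=\log(20/\beta)$ and $\kappa=\sqrt{\Lambda/n}$. We use Theorem~3.5 of \citet{pinelis1994}: a martingale in a separable Hilbert space that starts at zero and has increments of norm at most $b_j$ stays within norm $(2\Lambda\sum_jb_j^2)^{1/2}$, except with probability at most $2e^{-\Lambda}$.

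Put $F(w,\zh)=\phi(z)-\phi(\zh)$, which has norm at most $2$, and $\xi_t=\sum_{\zh}A_{p_t}(\zh|W_t)F(W_t,\zh)$. As in Lemma~\ref{lem:transfer}, the vectors $\xi_t-q^{K_t}[F]$ are martingale differences in increasing order of $t$, and the vectors $\xi_t-r_t[F]$ are martingale differences in decreasing order. All have norm at most $4$. Two applications of the inequality give
\[
\|\qb[F]-r[F]\|\le2\sqrt{32\Lambda/T}\le16\kappa .
\]
For each reference $\rho$, the sequence $p_t^{K_\rho}[F]$ is a martingale in decreasing order of $t$. Its step from $t$ to $t-1$ has norm at most $4/t$, and $\sum_{t>t_0}16/t^2\le32/n$. Two more applications give $\max_t\|p_t^{K_\rho}[F]-p_n^{K_\rho}[F]\|\le8\kappa$ for both references. A fifth, to a sum of independent vectors, gives $\|p_n^{K_q}[F]-q^{K_q}[F]\|\le6\kappa$.

The five applications exclude probability at most $10e^{-\Lambda}=\beta/2$. If $\mu<\infty$ and no excluded event occurs, then $\Delta_\phi(p_t,K_*)\le\mu+1/n+14\kappa$ for all $t$. By \eqref{eq:compare} and convexity, $\|r[F]\|\le\mu+2/n+14\kappa$. Hence $\Delta_\phi(q,\Kb)=\|\qb[F]\|\le\mu+2/n+30\kappa\le\mu+31\kappa$.
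\end{proof}

\end{document}
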